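# When Can Pairs Replace Labels? Tight Lower Bounds for Contrastive Learning of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning uses pairs of related samples in place of labels. Bansal, Kavis and Sanghavi studied this substitution for Gaussian mixtures with a shared covariance, where the goal is to find the Fisher subspace. Their augmentation keeps its component with probability $\delta$ and is otherwise an independent sample. We determine what is possible when a failed augmentation may depend on the component. In dimension $d$, the cost becomes $d^{t}$ samples up to logarithmic factors, for an integer $t=\log_3(1/\delta)+O(\log\log(1/\delta))$. We prove lower bounds for statistical queries and low-degree polynomials, and match them with a spectral algorithm. The first two jumps of $t$ occur at $\delta=1/2$ and $\delta=(3-\sqrt3)/6$. For their multi-modal model with $K$ components, we characterize the exponent by Gaussian cubature and show that it is $\Theta(\sqrt K)$. When $K$ grows with $d$, no polynomial-time method beats random guessing in that model, under a standard lattice assumption.

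## 1 Introduction

Contrastive methods learn a representation from pairs, such as an image and its augmentation or an image and its caption. Pairs are cheap to collect, and the resulting representations often compete with supervised ones.

Bansal, Kavis and Sanghavi [1] proposed a setting in which this comparison can be made precise. The data follow a Gaussian mixture model (GMM) with an unknown shared covariance. Given labels, linear discriminant analysis (LDA) finds the Fisher subspace, which retains all information about the component. The authors argue that pairs can do the same job. They allow noisy augmentations that are only *biased* towards the correct component, and they treat multi-modal pairs as well.

Their results have two restrictions. First, a failed augmentation is independent of the original point, so its effect averages out. A real failure, such as a crop that changes the object in view, depends on the original. Second, in the multi-modal case they obtain only a subset of the Fisher subspace. They list nonlinear encoders as an open direction.

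We ask **how far these restrictions can be removed by a better loss, encoder or algorithm**. For a fixed configuration of components, labels give the Fisher subspace from about $d$ samples. Each kind of pair that we study needs about $d^\alpha$ samples, with $\alpha$ as follows.

| Available information | Exponent $\alpha$ |
|---|---|
| Labels, or augmentations with independent failures | $1$ |
| Each component is kept with probability at least $\delta$ | $\log_3(1/\delta)+O(\log\log(1/\delta))$ |
| The component is kept with probability at least $\delta$ on average | $(1+o(1))\,\pi/(2\delta^2)$ |
| Two modalities, $K\ge4$ components | between $\lfloor\sqrt K\rfloor$ and $\sqrt{2K}$ |
| No pairs, $K\ge 2$ components (see [4, 5]) | $K$ |

The table shows growth rates. The theorems give the same exact exponent in the upper and lower bounds, except when $\delta$ equals a threshold.

**Contributions:**

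1. We find the exponent for biased augmentations. Pairs match the sample exponent of labels for $\delta>1/2$ and cannot do so for $\delta<1/2$. The hard mixtures have equal weights and arbitrarily large separation, and an augmentation is far more likely to stay in its component than to move to any given other one.
2. We find the exponent for any fixed number of modalities. A second modality reduces it from $K$ to $\Theta(\sqrt K)$.
3. We prove lattice-based hardness in the unmodified multi-modal model of [1]. This covers nonlinear encoders and every polynomial-time training procedure.

### 1.1 Related work

**Contrastive learning with noisy pairs.** False positives have been studied through robust losses [2] and downstream risk bounds [3]. That work, like [1], analyzes particular objectives. We study the cost of the learning problem itself.

**Lower bounds for GMMs.** Diakonikolas, Kane and Stewart [4] introduced the moment-matching method that we use, and proved a $d^{\Omega(K)}$ statistical query bound for unpaired data. Dudeja and Hsu [5] study the $d^{s/2}$ barrier when the first informative moment has order $s$.

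Separated mixtures with weights at least $w_{\min}$ can be clustered with exponent $O(\log(1/w_{\min}))$ [6, 7]. The closest lower bound to ours is that of Diakonikolas, Kane, Karmalkar, Lee and Pittas [8], who show that this order is necessary. Two independent draws from $1/\delta$ equally weighted components agree with probability $\delta$, so their construction already gives exponent $\Omega(\log(1/\delta))$ for pairs that carry no information. We obtain the exact exponent, using strongly informative pairs. Our upper exponent depends on neither $K$ nor $w_{\min}$.

**Multi-modal learning.** Canonical correlation analysis recovers the mean subspaces of a two-view mixture under a rank condition [9]. We require only that the means in each view be distinct. Lu [10] and Karchmer [11] construct tasks that a second modality makes easy. We measure the worst-case benefit of a second modality for GMMs.

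**Techniques.** Duality with nonnegative polynomials was used to hide inliers in [12]. Our equal-weight construction follows the averaging-set idea of Seymour and Zaslavsky [13]. Subspace estimators based on flattened Hermite tensors or cumulants appear in [14, 15]. The lattice reduction starts from the theorem of Bruna, Regev, Song and Tang [16].

## 2 Problem setup

A *SharedGMM* is a distribution $\sum_{k\le K}w_k\,\mathcal N(\mu_k,\Sigma)$ on $\mathbb R^d$ with $\Sigma\succ0$. We assume positive weights, distinct means and $\sum_kw_k\mu_k=0$. Its covariance, Fisher subspace and separation are
$$C=\Sigma+\sum_kw_k\mu_k\mu_k^T,\qquad S_F=\operatorname{Span}\{\Sigma^{-1}\mu_k\},\qquad \min_{k\ne l}\|\Sigma^{-1/2}(\mu_k-\mu_l)\|.$$

**Definition 2.1 (Biased pairs).** Let $Q$ be a distribution on $[K]^2$ with both marginals equal to $w$, and draw
$$(x,\hat x)\sim\sum_{k,l}Q_{kl}\,\mathcal N(\mu_k,\Sigma)\times\mathcal N(\mu_l,\Sigma).$$
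The pair is *$\delta$-biased* if $Q_{kk}\ge\delta w_k$ for every $k$. It is *$\delta$-biased on average* if $\sum_kQ_{kk}\ge\delta$.

The augmentation of [1] is the case $Q=\delta\operatorname{diag}(w)+(1-\delta)ww^T$.

**Definition 2.2 (Multi-modal GMM).** An *$M$-modal GMM* is a distribution $\sum_kw_k\prod_{i\le M}\mathcal N(\mu_{i,k},\Sigma_i)$ whose $M$ marginals are SharedGMMs. The case $M=2$ is the CLIP-GMM of [1].

In both settings a sample consists of *views* $x_1,\dots,x_M$. The *shape* of a model consists of $w$, the matrix $Q$ if present, and the numbers $\mu_{i,k}^T\Sigma_i^{-1}\mu_{i,l}$. Except in Theorem 5.3, we fix the shape and let $d\to\infty$. Implicit constants may depend on the shape, which the algorithms do not know.

An algorithm *recovers* $S_F$ if its output $\hat S$ satisfies
$$\|\Pi(C^{1/2}\hat S)-\Pi(C^{1/2}S_F)\|\to0$$
in probability, uniformly over models of the given shape. Here $\Pi$ denotes the orthogonal projector and $\|\cdot\|$ the operator norm.

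**Models of computation.** A statistical query (SQ) is a function $f$ from samples to $[0,1]$. The oracle $\mathrm{VSTAT}(n)$ returns $p=\mathbb Ef$ with error at most $\max\{1/n,\sqrt{p(1-p)/n}\}$, the accuracy given by $n$ samples [17]. We also consider low-degree polynomials of all $n$ samples jointly [18]. Let $P_0$ denote the law of $M$ independent standard Gaussian views.

**Definition 2.3 (Exponent).** A class of models *has exponent $\alpha$* if both of the following hold.

*Upper bound.* For some constant $c$, one polynomial-time algorithm recovers the Fisher subspace of every view from $O(d^\alpha\log^cd)$ samples, for every shape in the class.

*Lower bound.* The class contains models $P_u$ of one fixed shape, indexed by unit vectors $u$, with $C=I$ and $S_F=\operatorname{Span}\{u\}$ in every view. For uniform $u$ and $n=\lfloor(d/\log^2d)^\alpha\rfloor$, they have two properties:

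- For any algorithm making polynomially many queries to $\mathrm{VSTAT}(n)$, with probability $1-d^{-\omega(1)}$ the oracle for $P_u$ may answer every query by its mean under $P_0$.
- Every polynomial $f$ of degree $o(\log^2d)$ in $n$ samples satisfies
$$|\mathbb E_u\mathbb E_{P_u^n}f-\mathbb E_{P_0^n}f|\le o(1)\sqrt{\operatorname{Var}_{P_0^n}f}.$$

The answers in the first property do not depend on $u$. An SQ algorithm therefore does no better than a random subspace, up to negligible error.

## 3 Fisher subspace

Call a random vector in $\mathbb R^M$ *Gaussian to degree $s$* if its moments of total degree at most $s$ equal those of $\mathcal N(0,I_M)$. Our exponents are determined by the largest degree to which the component means, read along one direction in each view, can be Gaussian.

Whiten each view by setting $y_i=C_i^{-1/2}x_i$. Let $\nu_i$ be the mean of $y_i$ given its component, and let $V_i$ be the span of the values of $\nu_i$. The matrix $B_i=\mathbb E\nu_i\nu_i^T$ has column space $V_i$, and each whitened component has covariance $I-B_i$. Since $(I-B_i)^{-1}V_i=V_i$, the Fisher subspace of view $i$ is $C_i^{-1/2}V_i$.

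Put $z=(y_1,\dots,y_M)\in\mathbb R^D$, where $D=Md$. Define the symmetric Hermite tensors by
$$e^{\langle\theta,z\rangle-\|\theta\|^2/2}=\sum_{j\ge0}\frac{\langle H_j(z),\theta^{\otimes j}\rangle}{j!}.$$
Flatten $T_j=\mathbb EH_j(z)$ into a $D\times D^{j-1}$ matrix. For a given order $s$, let $\Gamma=\sum_{j=2}^sT_jT_j^T$. Write $\Gamma_i$ for its $i$th diagonal $d\times d$ block, and $W_i=\operatorname{Col}(\Gamma_i)$.

**Lemma 3.1.** *We have $W_i\subseteq V_i$. Suppose that, for every $i$, the vector $v_i\in V_i$ is orthogonal to $W_i$ and satisfies $\mathbb E\langle v_i,\nu_i\rangle^2=1$. Then $(\langle v_i,\nu_i\rangle)_{i\le M}$ is Gaussian to degree $s$.*

Appendix B proves the lemma and shows how to estimate $\Gamma$ from about $d^{s/2}$ samples.

### 3.1 A simple example: Four paired pancakes

Given a finitely supported random vector $a\in\mathbb R^M$ and $\sigma\in(0,1)$, let $P_u$ be the law of
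$$x_i=\sqrt{1-\sigma^2}\,a_iu+\big(I-(1-\sigma^2)uu^T\big)^{1/2}g_i,\qquad i\le M,\tag{1}$$
where the $g_i$ are independent standard Gaussian vectors. Each view is a stack of parallel pancakes with normal $u$. Its separation tends to infinity as $\sigma\to0$.

Take $a_1$ uniform on $\{\pm1,\pm3\}/\sqrt5$. With probability $4/9$, set $a_2=a_1$. Otherwise, choose $a_2$ uniformly from the two values of the opposite sign. The original component is the most likely destination, since $4/9>5/18$. However,
$$\mathbb Ea_1a_2=\tfrac49-\tfrac59\cdot\tfrac45=0.$$
Odd moments vanish by symmetry, so $a$ is Gaussian to degree $3$. Linear InfoNCE receives no attractive signal. The signal first appears at degree $4$, where it costs about $d^2$ samples.

## 4 Contrastive learning with biased augmentations

### 4.1 Noise thresholds

Let $G,G'$ be independent standard normal variables. Define $\delta_0=1$ and
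$$\delta_t=\inf_q\frac{\mathbb E\,q(G,G')}{\mathbb E\,q(G,G)},\tag{2}$$
where $q$ ranges over nonnegative polynomials on $\mathbb R^2$ of degree at most $2t$ with $\mathbb Eq(G,G)>0$. This sequence is nonincreasing.

**Lemma 4.1.** *We have $\delta_1=1/2$ and $\delta_2=(3-\sqrt3)/6\approx0.211$. For every $t\ge1$,*
$$\frac{2}{3(t+1)}\,3^{-t}\le\delta_t\le2\sqrt t\;3^{-t}.$$

The base $3$ comes from a doubling of variance. On a successful pair, $(a_1+a_2)/\sqrt2$ has variance $2$. Doubling the variance of a standard normal multiplies the mean square of its $t$th Hermite polynomial by roughly $3^t$.

### 4.2 Main theorem

For an encoder $f$, the InfoNCE loss is
$$\mathcal L(f)=-\mathbb E\langle f(x),f(\hat x)\rangle+\mathbb E_x\log\mathbb E_{\tilde x}e^{\langle f(x),f(\tilde x)\rangle},$$
where $\tilde x$ is an independent draw from the mixture.

**Theorem 4.2.** *Let $t\ge1$ and $\delta_t<\delta<\delta_{t-1}$. Then $\delta$-biased pairs have exponent $t$.*

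*If $t\ge2$, then for any $\eta,\Delta>0$ the hard models can be chosen with these properties:*

- *The weights are equal, $K\ge1/\eta$, and the separation is at least $\Delta$.*
- *The matrix $Q$ is symmetric. An augmentation keeps its component with probability $\delta$ and moves to any given other component with probability at most $\eta$.*
- *Among encoders whose coordinates are polynomials of degree less than $t$, only constants minimize $\mathcal L$. This holds for every output dimension.*

**Remark 4.3.** Up to logarithmic factors, the cost is $d$ for $\delta>1/2$ and $d^2$ for $(3-\sqrt3)/6<\delta<1/2$. Below that range it is at least $d^3$. Lemma 4.1 gives $t=\log_3(1/\delta)+O(\log\log(1/\delta))$ as $\delta\to0$. With the independent failures of [1], our algorithm needs only $\tilde O(d)$ samples for every fixed $\delta>0$.

It matters that the bias holds for each component. Let $\kappa_m=\prod_{j=1}^m\frac{2j}{2j+1}$, so that $\kappa_0=1$, $\kappa_1=2/3$ and $\kappa_2=8/15$.

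**Theorem 4.4.** *Let $m\ge1$ and $\kappa_m<\delta<\kappa_{m-1}$. Then pairs that are $\delta$-biased on average have exponent $2m$.*

Wallis's formula gives $2m\sim\pi/(2\delta^2)$ as $\delta\to0$. At the other end, even 99% average agreement gives exponent $2$. Both theorems are proved in Appendix C.

**Technical difficulties.** The failed pairs must cancel the moments of the successful pairs while having the same marginal, and that marginal is itself part of the construction. We first specify the failure law as a linear functional on polynomials. We then realize it by equally weighted grids and read off the mixture from their coordinates. For the upper bound, Lemma 3.1 reduces a mixture of any rank to a two-dimensional moment problem, which removes $K$ from the exponent.

## 5 Multi-modal Gaussian mixture models

In a multi-modal GMM all views share their component. The difficulty is that the means can be arranged differently in each view.

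### 5.1 Cubature degree

**Definition 5.1.** Let $s_M(K)$ be the least $s$ for which no random vector in $\mathbb R^M$ with at most $K$ values is Gaussian to degree $s$.

Classical cubature arguments [19], repeated in Appendix D, give
$$\lfloor K^{1/M}\rfloor\le\tfrac12s_M(K)\le(M!\,K)^{1/M}.\tag{3}$$

### 5.2 Results

**Theorem 5.2.** *Let $K\ge2^M$. Then $M$-modal GMMs with at most $K$ components have exponent $s_M(K)/2$. The hard models can have arbitrarily large separation in every modality.*

For example, nine components cost $d^9$ samples with one modality and $d^3$ with two. They cost $d$ with a perfect augmentation.

For growing $K$, hardness extends to all efficient algorithms.

**Theorem 5.3.** *Assume that no polynomial-time quantum algorithm approximates the decision shortest vector problem (GapSVP) within any polynomial factor. Fix $\epsilon\in(0,1)$ and $c>0$. For large $d$ there are CLIP-GMMs $P_u$ with at most $d^\epsilon$ components, separation at least $d^c$, Fisher subspace $\operatorname{Span}\{u\}$, and the same marginal in both modalities, for which the following holds.*

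*Given samples from $P_u$ with $u$ uniform, no polynomial-time algorithm does either of these for all large $d$:*

1. *Output a unit vector $\hat u$ with $\mathbb E\langle\hat u,u\rangle^2\ge1/d+1/\mathrm{poly}(d)$.*
2. *Given a fresh $x_1$, select its partner from two randomly ordered candidates, one true and one independent, with probability at least $1/2+1/\mathrm{poly}(d)$.*

*With labels, $u$ can be estimated and the partner selected with probability $1-o(1)$ in polynomial time.*

These models differ from perfect augmentations only by a permutation of the components in one view. The proofs are in Appendices D and E.

## 6 Conclusion and limitations

For Gaussian mixtures, the value of a pair depends on how it can fail. Independent failures leave the sample exponent at $1$. Component-dependent failures raise it at the thresholds $\delta_t$, and a second modality guarantees only a square-root reduction in the exponent.

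We do not determine the exponent when $\delta$ equals a threshold, and we do not optimize the dependence on the shape. The multi-modal constructions may use very unequal weights. The exact exponents concern SQ and low-degree algorithms, and such bounds do not always predict general hardness [20]. Only Theorem 5.3 covers all polynomial-time algorithms. Our single-modal lower bounds enlarge the augmentation model of [1], so they do not address its conjecture about InfoNCE under independent failures.

# Appendix

## A Additional Lemmas

### A.1 Realizing moments by grids

**Lemma A.1.** *Let $\ell$ be a linear functional on bivariate polynomials of degree at most $s$. Suppose that $\ell(1)=1$ and that $\ell(q)>0$ for every nonzero nonnegative $q$. For every integer $L\ge1$, there are $\varepsilon>0$ and points $p_1,\dots,p_N\in\mathbb R^2$ such that:*

- *the $2N$ coordinates of these points are distinct modulo $\varepsilon$;*
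- *$\ell$ is expectation under the uniform distribution on $\bigcup_i(p_i+\varepsilon[L]^2)$.*

*Proof.* Let $\phi:\mathbb R^2\to\mathbb R^r$ list the nonconstant monomials of degree at most $s$, and let $\mathcal C$ be the convex hull of its image. The vector $\ell(\phi)$ is interior to $\mathcal C$. Otherwise, separation gives $v\ne0$ for which $q=\langle v,\phi-\ell(\phi)\rangle$ is nonnegative. This polynomial is nonzero and has $\ell(q)=0$, a contradiction.

The average of $\phi$ over $p+\varepsilon[L]^2$ equals $\mathcal A_\varepsilon(\phi(p))$, for an affine map $\mathcal A_\varepsilon$ that tends to the identity as $\varepsilon\to0$. Fix $\varepsilon$ so that $m=\mathcal A_\varepsilon^{-1}(\ell(\phi))$ is interior to $\mathcal C$. It suffices to write $m=N^{-1}\sum_i\phi(p_i)$ with coordinates distinct modulo $\varepsilon$.

Call a finite list of points *regular* if the partial derivatives of $\phi$ at those points span $\mathbb R^r$. Such lists exist, because no nonzero combination of nonconstant monomials has zero gradient everywhere. By the submersion theorem, the averages of $\phi$ over regular lists cover an open ball. Let $m_0$ be its center.

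Choose a small rational $\lambda>0$ with $m_1=(m-\lambda m_0)/(1-\lambda)\in\mathcal C$. Approximate $m_1$ by a rational convex combination $m_1'$ of values of $\phi$, closely enough that $(m-(1-\lambda)m_1')/\lambda$ lies in the ball. Clearing denominators expresses $m$ as an average over a regular list, possibly with repetitions.

Repeat this list three times, so that it stays regular after any two entries are deleted. Nearby lists with average $m$ form a smooth manifold. On this manifold, any two entries can be moved freely and the change corrected by the others. Hence the difference of any two of the $2N$ coordinates is a submersion to $\mathbb R$, and the preimage of $\varepsilon\mathbb Z$ is nowhere dense. Choose a list outside these finitely many preimages. ∎

### A.2 Polynomial inequalities

Let $h_j$ be the orthonormal Hermite polynomials, and put $c_j=\binom{2j}j4^{-j}$. A nonnegative univariate polynomial $r$ of degree at most $2t$ is a sum of squares. Applying Cauchy–Schwarz to each square gives
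$$r(x)\le\mathbb Er(G)\sum_{j\le t}h_j(x)^2.\tag{4}$$
At $x=0$, equality holds for $r=(\sum_{j\le t}h_j(0)h_j)^2$. Since $h_{2j}(0)^2=c_j$ and $h_{2j+1}(0)=0$,
$$\sum_{j\le t}h_j(0)^2=1/\kappa_{\lfloor t/2\rfloor}\le t+1.\tag{5}$$

*Proof of Lemma 4.1.* Rotating the plane by $45^\circ$ turns (2) into
$$1/\delta_t=\sup_q\frac{\mathbb Eq(\sqrt2G,0)}{\mathbb Eq(G,G')}.$$
Put $e_j=\mathbb Eh_j(\sqrt2G)^2$. Mehler's formula states that
$$\sum_jh_j(x)^2\rho^j=(1-\rho^2)^{-1/2}e^{\rho x^2/(1+\rho)}.$$
Taking expectations for $0\le\rho<1/3$ gives
$$\sum_je_j\rho^j=\big((1-\rho)(1-3\rho)\big)^{-1/2}.$$
Thus $e_t=\sum_jc_jc_{t-j}3^j$. Since $\sum_jc_jc_{t-j}=1$ and $c_t\ge1/(2\sqrt t)$, we have $3^t/(2\sqrt t)\le e_t\le3^t$.

The choice $q(x,y)=h_t(x)^2$ gives the upper bound on $\delta_t$. For the lower bound, apply (4) first in $y$ and then in $x$:
$$\mathbb Eq(\sqrt2G,0)\le(t+1)\,\mathbb Eq(\sqrt2G,G')\le(t+1)\frac{3^{t+1}}2\,\mathbb Eq(G,G').$$

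By Hilbert's theorem, nonnegative bivariate polynomials of degree at most $4$ are sums of squares. For $t\le2$, therefore, $1/\delta_t$ is the top eigenvalue of the form $f\mapsto\mathbb Ef(\sqrt2G,0)^2$ in the basis $h_i(x)h_j(y)$, $i+j\le t$.

For $t=1$ the eigenvalues are $1,2,0$. For $t=2$, the elements $h_1(x)$, $h_1(y)$ and $h_1(x)h_1(y)$ contribute $2,0,0$. The remaining block, on $(1,h_2(y),h_2(x))$, is
$$\begin{pmatrix}1&-1/\sqrt2&1/\sqrt2\\-1/\sqrt2&1/2&-1/2\\1/\sqrt2&-1/2&9/2\end{pmatrix}.$$
Its eigenvalues are $0$ and $3\pm\sqrt3$. ∎

## B Main Propositions

### B.1 Matching moments hide the Fisher subspace

The next argument is the standard one from [4, 17, 18], written for several views.

**Proposition B.1.** *Let $s\ge2$. If $a$ is Gaussian to degree $s-1$ and its coordinates have variance $1$, then the models (1) satisfy the lower bound of Definition 2.3 with $\alpha=s/2$.*

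*Proof.* Each view has $C=I$ and $S_F=\operatorname{Span}\{u\}$. The vector $(\langle u,x_i\rangle)_i$ has the law of $\sqrt{1-\sigma^2}\,a+\sigma g$ with $g$ standard Gaussian, so it is Gaussian to degree $s-1$. Its density $R$ relative to $\mathcal N(0,I_M)$ is bounded because $\sigma<1$.

Let $\chi_j$ be the sum of the squared Hermite coefficients of $R$ of total degree $j$, and put $\chi=\sum_{j\ge s}\chi_j<\infty$. The likelihood ratio $dP_u/dP_0$ is $R_u=R(\langle u,x_1\rangle,\dots,\langle u,x_M\rangle)$. Hermite orthogonality gives
$$\mathbb E_{P_0}(R_u-1)(R_v-1)=\sum_{j\ge s}\chi_j\langle u,v\rangle^j\le\chi|\langle u,v\rangle|^s.\tag{6}$$

**Statistical queries.** Fix a query $f$ with means $p_u$ and $p_0$. Let $U$ be the set of $u$ for which $p_u-p_0>\sqrt{\operatorname{Var}_{P_0}f/(2n)}$, and suppose it has measure $\lambda>0$. Put $\rho=(4\chi n)^{-1/s}$.

Average over $U$, and use Cauchy–Schwarz, (6) and the spherical cap bound:
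$$\frac1{2n}\le\chi\,\mathbb E_{u,v\in U}|\langle u,v\rangle|^s\le\chi\Big(\rho^s+\frac{2e^{-d\rho^2/2}}\lambda\Big).$$
Hence $\lambda\le8\chi ne^{-d\rho^2/2}=e^{-\Omega(\log^2d)}$. The same bound holds for negative deviations. For every remaining $u$,
$$|p_u-p_0|^2\le\frac{p_0(1-p_0)}{2n}\le\frac{p_u(1-p_u)+|p_u-p_0|}{2n}.$$
This implies that $p_0$ is a valid answer for $P_u$. Fix the algorithm's random bits, run it with the answers $p_0$, and take a union bound over its queries.

**Low-degree polynomials.** Project $\mathbb E_uR_u^{\otimes n}$ onto polynomials of degree at most $k$. By the same Hermite expansion, its squared norm is the expectation of the series $(1+\sum_{j\ge s}\chi_jr^j)^n$, truncated at degree $k$ and evaluated at $r=\langle u,v\rangle$. Since $\mathbb E|r|^j\le(j/d)^{j/2}$ for $j\ge2$, this exceeds $1$ by at most
$$\sum_{1\le m\le k/s}\binom nm\chi^m\,\mathbb E|r|^{ms}\le\sum_{m\ge1}\big(n\chi(k/d)^{s/2}\big)^m.$$
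For $k=o(\log^2d)$ the sum is $o(1)$. Cauchy–Schwarz completes the proof. ∎

### B.2 Missed directions have Gaussian moments

*Proof of Lemma 3.1.* Conditioning on the components gives
$$\mathbb Ee^{\langle\theta,z\rangle-\|\theta\|^2/2}=\mathbb E\exp\sum_i\Big(\langle\theta_i,\nu_i\rangle-\tfrac12\theta_i^TB_i\theta_i\Big).\tag{7}$$
The right side depends only on the projection of each $\theta_i$ onto $V_i$. Hence $T_j\in(\bigoplus_iV_i)^{\otimes j}$ and $W_i\subseteq V_i$.

Regard $v_i$ as a vector in block $i$ of $\mathbb R^D$. Then $\sum_j\|T_j^Tv_i\|^2=v_i^T\Gamma_iv_i=0$. Also $T_1=0$, by centering. So for $b\in\mathbb R^M$ and $\theta=(b_1v_1,\dots,b_Mv_M)$, all terms of degrees $1$ to $s$ in (7) vanish. With $a_i=\langle v_i,\nu_i\rangle$, this says
$$e^{-\|b\|^2/2}\,\mathbb Ee^{\langle b,a\rangle}=1+O(\|b\|^{s+1}).$$
Thus $a$ is Gaussian to degree $s$. ∎

Equation (7) also shows that the $T_j$ are isometric images of tensors determined by the shape. In particular, their norms and the nonzero singular values of $\Gamma_i$ depend only on the shape. For pairs, the same holds for $\Gamma_1+\Gamma_2$.

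### B.3 Estimating the moments

Take three independent batches of $n$ samples.

1. From the first, compute the empirical second-moment matrices $\hat C_i$. For pairs, use the estimate from the first view in both views.
2. Set $\hat z=(\hat C_i^{-1/2}x_i)_i$. Average $H_j(\hat z)$ over the other two batches to obtain $\hat T_j$ and $\hat T_j'$.
3. Form $\hat\Gamma=\sum_{j=2}^s\hat T_j\hat T_j'^T$.

To *threshold* a matrix is to take the span of its left singular vectors with singular values above $1/\log d$. Our algorithms threshold a matrix and multiply the resulting subspace by $\hat C_i^{-1/2}$.

An invertible change $x_i\mapsto Ax_i$ changes the whitened data only by an orthogonal map. It multiplies both the output and $S_F$ by $A^{-T}$, and preserves the recovery error. We may therefore assume $C_i=I$ in the analysis.

**Proposition B.2.** *Let $s=2$ or $s\ge4$, and let $n=\lceil d^{s/2}\log^cd\rceil$ for a sufficiently large $c=c(s)$. Put $\tau=\log^{-2}d$. With probability $1-o(1)$,*
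$$\|\hat C_i^{-1/2}-I\|=O(\tau),\qquad\|\hat\Gamma-\Gamma\|=O(\tau).$$

*Proof.* The vector $z$ is sub-Gaussian with constant $O(1)$. Its empirical second moment therefore has operator-norm error $O(\sqrt{d/n})$ with probability $1-o(1)$ [22, Section 4.7]. This proves the case $s=2$. Now let $s\ge4$.

**Whitening error.** We have $\mathbb E\|\hat C_i-I\|_F^2=O(d^2/n)$. So with probability $1-o(1)$, the block diagonal matrix $\Lambda=\operatorname{diag}(\hat C_i^{-1/2})$ satisfies $\|\Lambda-I\|_F\le\tau$. Condition on such a first batch.

Let $B=\operatorname{diag}(B_i)$ and $\nu=(\nu_i)_i$. Given the components, $\hat z=m+Jg$, where $m=\Lambda\nu$, $J=\Lambda(I-B)^{1/2}$, and $g$ is standard Gaussian. Put $\Theta=JJ^T-I$. Then
$$\|m-\nu\|+\|\Theta+B\|_F=O(\tau),\qquad\|m\|+\|\Theta\|_F+\|J\|=O(1).$$
Expanding the generating function gives
$$H_j(\hat z)=\sum_{a+b+2e=j}\frac{j!}{a!\,b!\,e!\,2^e}\operatorname{Sym}\big(J^{\otimes a}H_a(g)\otimes m^{\otimes b}\otimes\Theta^{\otimes e}\big).\tag{8}$$
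Only terms with $a=0$ have nonzero mean. Hence $\bar T_j=\mathbb EH_j(\hat z)$ satisfies $\|\bar T_j-T_j\|_F=O(\tau)$.

Let $X=H_j(\hat z)-\bar T_j$. Combining (8), the bound $\mathbb E\langle H_a(g),Y\rangle^2\le a!\|Y\|_F^2$ and Gaussian hypercontractivity gives
$$\|\langle X,Y\rangle\|_{L^p}=O(p^{s/2})\,\|Y\|_F\qquad(p\ge2).\tag{9}$$

**Sampling error.** We use the following bound from [21]. For independent centered $d_1\times d_2$ matrices $Z_r$,
$$\mathbb E\Big\|\sum_rZ_r\Big\|^2\le O\big(\log^2(d_1+d_2)\big)\Big(\Big\|\sum_r\mathbb EZ_rZ_r^T\Big\|+\Big\|\sum_r\mathbb EZ_r^TZ_r\Big\|+\mathbb E\max_r\|Z_r\|^2\Big).$$
Fix a matrix $Y$ with $D^{j-1}$ rows and at most $D^s$ columns, and flatten $X$. For unit vectors $v,v'$, applying (9) to each coordinate gives
$$\mathbb E\|Y^TX^Tv\|^2=O(\|Y\|_F^2),\qquad\mathbb E\|XYv'\|^2=O(D\|Y\|^2).$$
Apply (9) to each entry of $XY$ with $p=\log n$, and use Minkowski's inequality. The expected maximum of $\|XY\|_F^2$ over $n$ copies is then $\tilde O(D\|Y\|_F^2)$. Here $\tilde O$ hides a power of $\log d$ that does not depend on $c$. Since $n\ge D$, the error $\Xi=\hat T_j-\bar T_j$ satisfies
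$$\mathbb E\|\Xi Y\|^2=\tilde O\Big(\frac{\|Y\|_F^2+D\|Y\|^2}n\Big).\tag{10}$$
The same holds for the independent error $\Xi'=\hat T_j'-\bar T_j$.

Taking $Y=I$ gives $\mathbb E\|\Xi'\|^2=\tilde O(D^{j-1}/n)$, while (9) gives $\mathbb E\|\Xi'\|_F^2=O(D^j/n)$. Now apply (10) with $Y=\bar T_j^T$, and conditionally with $Y=\Xi'^T$:
$$\mathbb E\|\Xi\bar T_j^T\|^2=\tilde O(D/n),\qquad\mathbb E\|\Xi\Xi'^T\|^2=\tilde O(D^j/n^2).$$
Both are $o(\tau^2)$ for large $c$. Finally,
$$\hat T_j\hat T_j'^T-\bar T_j\bar T_j^T=\Xi\bar T_j^T+\bar T_j\Xi'^T+\Xi\Xi'^T,$$
so Markov's inequality completes the proof. ∎

Suppose a matrix has nonzero singular values determined by the shape and is estimated to error $O(\tau)$. By the Weyl and Wedin perturbation bounds, thresholding recovers its column space to error $O(\tau)$. It therefore suffices to express each $V_i$ as the column space of such a matrix.

## C Proofs for Biased Augmentations

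For pairs, write $V=V_1=V_2$. The algorithm thresholds $\hat\Gamma_1+\hat\Gamma_2$, and it succeeds if $W_1+W_2=V$.

If $W_1+W_2\ne V$, choose a nonzero $v\in V$ orthogonal to both subspaces, and scale it so that $\mathbb E\langle v,\nu_1\rangle^2=1$. By Lemma 3.1,
$$a=(\langle v,\nu_1\rangle,\langle v,\nu_2\rangle)\quad\text{is Gaussian to degree }s.\tag{11}$$
Each upper bound follows by ruling out (11).

### C.1 Proof of Theorem 4.2

**Upper bound.** Take $s=2t$ and suppose that (11) holds. Since $Q_{kk}\ge\delta w_k$, every nonnegative $q$ of degree at most $2t$ satisfies
$$\mathbb Eq(G,G')=\mathbb Eq(a_1,a_2)\ge\delta\,\mathbb Eq(a_1,a_1)=\delta\,\mathbb Eq(G,G).$$
Thus $\delta\le\delta_t$, a contradiction.

For the independent failures of [1], we have $\mathbb Ea_1a_2=\delta\ne0$. In that case $s=2$ suffices for every $\delta>0$, as stated in Remark 4.3.

**Lower bound.** For $t=1$, apply Proposition B.1 with $a$ uniform on $\pm(1,1)$. For $t\ge2$, define
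$$\ell(q)=\frac{\mathbb Eq(G,G')-\delta\,\mathbb Eq(G,G)}{1-\delta},\qquad\deg q\le2t-1.$$
Then $\ell(1)=1$. A nonzero nonnegative polynomial has even degree, so here its degree is at most $2t-2$. Consequently,
$$(1-\delta)\ell(q)\ge(1-\delta/\delta_{t-1})\,\mathbb Eq(G,G')>0.$$

Apply Lemma A.1 with $L\ge1/\eta$. Let $Q'$ be uniform on the resulting grid points and their reflections in the diagonal. Since $\ell$ is invariant under swapping coordinates, $Q'$ also represents $\ell$.

Exactly $K=2NL$ numbers occur as coordinates of its atoms. Each is the first coordinate of exactly $L$ atoms, and no atom lies on the diagonal. Thus both marginals of $Q'$ are uniform. Index the components by these numbers and set
$$Q=\frac\delta KI+(1-\delta)Q'.$$
This matrix is symmetric. It has $Q_{kk}=\delta/K$, and $Q_{kl}\le1/(KL)$ for $l\ne k$.

Let $a\sim Q$. On polynomials of the first variable alone, $\ell$ is Gaussian expectation. Hence for $\deg q\le2t-1$,
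$$\mathbb Eq(a)=\delta\,\mathbb Eq(G,G)+(1-\delta)\ell(q)=\mathbb Eq(G,G').$$
Proposition B.1 now applies with $s=2t$. Choosing $\sigma$ small gives separation at least $\Delta$.

**Polynomial encoders.** The function $R_u-1$ is orthogonal to all polynomials of degree less than $2t$. So for $\deg f<t$,
$$\mathbb E\langle f(x),f(\hat x)\rangle=\|\mathbb Ef(x)\|^2.$$
Jensen's inequality gives $\mathcal L(f)\ge0$, and constants attain $0$. Equality requires $\langle f(x),f(\tilde x)-\mathbb Ef\rangle=0$ almost surely. Squaring and taking expectations gives $\operatorname{Tr}(\mathbb E[ff^T]\operatorname{Cov}f)=0$. Since $\mathbb E[ff^T]\succeq\operatorname{Cov}f$, this forces $\operatorname{Cov}f=0$. ∎

### C.2 Proof of Theorem 4.4

**Upper bound.** Take $s=4m$ and suppose that (11) holds. Then $(a_1-a_2)/\sqrt2$ is Gaussian to degree $4m$ and has mass at least $\delta$ at $0$. So $\mathbb Er(G)\ge\delta r(0)$ for every nonnegative $r$ of degree at most $4m$. The equality case of (4), together with (5), gives $\delta\le\kappa_m$, a contradiction.

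**Lower bound.** On polynomials of degree at most $4m-1$, define
$$\ell(q)=\frac{\mathbb Eq(G,G')-\delta\,\mathbb Eq(G/\sqrt2,G/\sqrt2)}{1-\delta}.$$
A nonnegative $q$ has degree at most $4m-2$. Applying (4) and (5) on each line perpendicular to the diagonal gives
$$\mathbb Eq(G/\sqrt2,G/\sqrt2)\le\mathbb Eq(G,G')/\kappa_{m-1}.$$
Thus Lemma A.1 applies. After symmetrizing, it gives a finitely supported symmetric law $Q'$ representing $\ell$.

Let $Z$ follow the $2m$-point Gauss–Hermite rule, which is Gaussian to degree $4m-1$. With probability $\delta$, set $a=(Z,Z)/\sqrt2$. Otherwise draw $a$ from $Q'$. The coordinates of $a$ have the same law and agree with probability at least $\delta$. By construction, $a$ is Gaussian to degree $4m-1$. Apply Proposition B.1 with $s=4m$. ∎

## D Proof for Multi-modal Mixtures

**Cubature bounds.** The product of $M$ Gauss–Hermite rules with $m$ points each has $m^M$ atoms and is Gaussian to degree $2m-1$. This proves the left inequality in (3).

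If $\binom{M+t}M>K$, then for any $K$ points some nonzero polynomial of degree at most $t$ vanishes on all of them. Its square has positive Gaussian expectation, so $s_M(K)\le2t$. Since $\binom{M+t}M\ge(t+1)^M/M!$, we may take $t=\lfloor(M!K)^{1/M}\rfloor$. These arguments also give $s_1(K)=2K$ and $s_2(9)=6$.

*Proof of Theorem 5.2.* Put $s=s_M(K)$. By (3), $s\ge4$.

**Lower bound.** Some vector $a$ with at most $K$ values is Gaussian to degree $s-1$. Orthogonal transformations preserve this property. After a generic one, any two values of $a$ differ in every coordinate. Then (1) is an $M$-modal GMM with distinct means in each view, and small $\sigma$ gives any desired separation. Apply Proposition B.1.

**Upper bound.** If $W_i\ne V_i$ for every $i$, Lemma 3.1 produces a vector with at most $K$ values that is Gaussian to degree $s$. This is impossible, so $W_j=V_j$ for some $j$. We use that view to recover the others, without needing to know which view it is.

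Let $U_j$ be an orthonormal basis of $W_j$, and put $\psi(b)=(1,b,b^{\otimes2},\dots,b^{\otimes(K-1)})$. For $i\ne j$, define
$$A_{ij}=\mathbb E\big[y_i\,\psi(U_j^Ty_j)^T\big].$$
The views are independent given the component, so $\operatorname{Col}(A_{ij})\subseteq V_i$.

Suppose that $W_j=V_j$. Given component $k$, we have $U_j^Ty_j=b_k+\xi$. The points $b_k$ are distinct, and the law of the Gaussian noise $\xi$ does not depend on $k$. On polynomials of degree at most $K-1$, the map $f\mapsto\mathbb Ef(\cdot+\xi)$ is the identity plus a degree-lowering map, and is therefore invertible.

By interpolation, for each $k$ there is such an $f$ with $\mathbb Ef(b_l+\xi)=\mathbf 1\{l=k\}$. The vector $\mathbb E[y_if(U_j^Ty_j)]$ is then $w_k$ times the $k$th whitened mean of view $i$. Thus $\operatorname{Col}(A_{ij})=V_i$. It follows that, for every $i$,
$$V_i=\operatorname{Col}\big[\Gamma_i,\ (A_{ij})_{j\ne i}\big].\tag{12}$$
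Changing $U_j$ multiplies $A_{ij}$ on the right by an orthogonal matrix. The nonzero singular values in (12) therefore depend only on the shape.

It remains to estimate $A_{ij}$. Thresholding $\hat\Gamma_j$ gives a basis $\hat U_j$ within $O(\tau)$ of a suitable $U_j$. On a fourth batch, average
$$\hat C_i^{-1/2}x_i\;\psi(\hat U_j^T\hat C_j^{-1/2}x_j)^T.$$
Unit linear functionals of $y_j$ have bounded moments of each fixed order, so the estimated features differ from $\psi(U_j^Ty_j)$ by $O(\tau)$ in $L^2$. Since $\operatorname{Cov}(y_i)=I$, the bias is $O(\tau)$ in operator norm. The average has $O(d)$ entries, each of variance $O(1/n)$, so its sampling error is $O(\tau)$ with probability $1-o(1)$. Thresholding the estimate of (12) recovers $V_i$. ∎

## E Proof of Lattice Hardness

We state the result of [16] after rescaling to a standard Gaussian null. For a unit vector $u\in\mathbb R^n$, the homogeneous continuous LWE distribution is
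$$\mathcal H_u=\sum_{j\in\mathbb Z}p_j\,\mathcal N\big(jbu,\ I-(1-\sigma^2)uu^T\big),$$
where
$$p_j\propto e^{-\pi j^2/(\beta^2+\gamma^2)},\qquad b=\frac{\sqrt{2\pi}\,\gamma}{\beta^2+\gamma^2},\qquad\sigma^2=\frac{\beta^2}{\beta^2+\gamma^2}.$$

**Theorem E.1 (Bruna, Regev, Song and Tang [16]).** *Let $\beta\in(0,1)$ and $\gamma\ge2\sqrt n$, with $\gamma/\beta$ polynomially bounded. Suppose that a polynomial-time algorithm distinguishes samples of $\mathcal H_u$, for uniform $u$, from samples of $\mathcal N(0,I_n)$ with inverse-polynomial advantage. Then GapSVP can be approximated within a polynomial factor in quantum polynomial time.*

*Proof of Theorem 5.3.* Set
$$n=\lfloor d^{\epsilon/3}\rfloor,\qquad N=2n+1,\qquad\gamma=2\sqrt n,\qquad\beta=\frac1{2Nd^c}.$$
Append $d-n$ standard Gaussian coordinates to each sample, and apply one uniformly random orthogonal matrix to all samples. This produces the same pancakes in $\mathbb R^d$, with a uniform direction $u$.

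Conditioning on $|j|\le n$ changes a sample by $e^{-\Omega(n)}$ in total variation. This is negligible over polynomially many samples, so we use the truncated mixture.

**Construction.** From independent samples $y,y'$, form
$$x_1=\frac{Ny+y'}{\sqrt{N^2+1}},\qquad x_2=\frac{y-Ny'}{\sqrt{N^2+1}}.$$
The $2\times2$ coefficient matrix is orthogonal. Given the component indices $(j,j')$, the two views are therefore independent Gaussians with the original covariance. Their means are
$$\frac{b(Nj+j')}{\sqrt{N^2+1}}\,u\qquad\text{and}\qquad\frac{b(j-Nj')}{\sqrt{N^2+1}}\,u.$$
Each of the integers $Nj+j'$ and $j-Nj'$ determines $(j,j')\in\{-n,\dots,n\}^2$. We have a centered CLIP-GMM with $N^2\le d^\epsilon$ components. Its separation is
$$\frac b{\sigma\sqrt{N^2+1}}\ge\frac1{2N\beta}=d^c.$$
The substitution $(j,j')\mapsto(-j',j)$ preserves the weights and carries the first mean to the second, so the marginals agree.

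On standard Gaussian inputs, the same construction produces independent standard Gaussian views. By Theorem E.1, no efficient algorithm distinguishes $P_u$ from $P_0$ with inverse-polynomial advantage.

**Selecting a partner.** Under $P_0$ the two candidates are exchangeable, so every algorithm succeeds with probability exactly $1/2$. An inverse-polynomial advantage under $P_u$ would give a distinguisher.

**Finding the direction.** Suppose an algorithm attains $\mathbb E\langle\hat u,u\rangle^2=1/d+\zeta$. Apply a uniformly random orthogonal matrix to both views of its input, run it, and transform its output back. Repeat with fresh samples and a fresh matrix, obtaining unit vectors $v,v'$. Accept with probability $\langle v,v'\rangle^2$.

Under $P_0$, these vectors are independent and uniform, so the acceptance probability is $1/d$. Under $P_u$, the matrix $A=\mathbb E[vv^T\mid u]$ has trace $1$ and satisfies $u^TAu=1/d+\zeta$. The acceptance probability is
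$$\|A\|_F^2=\frac1d+\Big\|A-\frac Id\Big\|_F^2\ge\frac1d+\zeta^2.$$
Thus $\zeta$ cannot be inverse-polynomial.

**Learning with labels.** Component $(1,0)$ has weight $\Omega(1/n)$. Its first mean is a positive multiple of $u$ of length $\Omega(1/\sqrt n)$. Averaging its labeled samples estimates $u$ to any inverse-polynomial accuracy in polynomial time. Projecting onto this estimate and rounding identifies the component of either view with probability $1-o(1)$. An independent candidate has the same component with probability $o(1)$, so this also identifies the partner. ∎
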